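\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\hop}{hop}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\up}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\bcut}{\textnormal{\texttt{blurry\_cut}}}
\newcommand{\decomp}{\textnormal{\texttt{decompose}}}

\title{Sparse Cost Approximators and Oblivious Routings\\
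for Undirected $p$-Norm Flows by Blurry Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for undirected flow problems rest on two kinds of hierarchical
decompositions. Low diameter decompositions capture the $1$-norm of a flow, and
R\"acke's decompositions capture its $\infty$-norm. Each yields a \emph{sparse
cost approximator}: a matrix $R$ with polylogarithmically many nonzeros per
column such that the norm of $Rb$ estimates the cost of routing any demand $b$.
Each also yields an oblivious routing that can be built and applied quickly.

We show that both objects exist for every $p\in[1,\infty]$. Given $p$ and a
connected undirected graph with $n$ vertices, $m$ edges, and polynomially
bounded edge lengths, our randomized sequential algorithm computes in
$m^{1+o(1)}$ time a matrix $R$ with $O(\log^4 n)$ nonzeros per column. With high
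probability, $R$ estimates the optimal $p$-norm cost of all multicommodity
demands within a factor of $\polylog n$. The algorithm also returns a
$\polylog n$-competitive oblivious routing that is applied in near-linear time
per commodity. All bounds are uniform in $p$. For general $p$, to our knowledge,
no such sparse approximator was known to exist, and routings of polylogarithmic
quality could be constructed only in polynomial time.

The construction follows the scheme of Becker, Emek, and Lenzen, in which cells
are formed, shrunk, and blurred until everything is covered. Here a cluster is a
$[0,1]$-valued function, which is unavoidable for fixed $p<\infty$, and its
boundary is blurred by the potentials of a minimum cost flow.
\end{abstract}

\section{Introduction}

Let $G=(V,E,\ell)$ be a connected undirected graph with $n\ge2$ vertices, $m$
edges, and lengths $\ell_e\in\{1,\dots,n^{O(1)}\}$. Orient its edges
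arbitrarily, and let $Y$ be a finite-dimensional normed space. A \emph{demand}
is a map $b\colon V\to Y$ with $\sum_x b(x)=0$. A \emph{flow} $F\colon E\to Y$
\emph{routes} $b$ if its net outflow at each vertex $x$ is $b(x)$. For
$p\in[1,\infty]$ we write
\[
\cost_p(F)=\big\|(\ell_e\|F_e\|_Y)_{e\in E}\big\|_p
\qquad\text{and}\qquad
\opt_p(b)=\min\{\cost_p(F): F\text{ routes }b\}.
\]
For $Y=\RR$, the values $p=1,2,\infty$ give transshipment, electrical flow, and
minimum congestion flow with capacities $1/\ell_e$. Taking $Y=\RR^k$ with the
$1$-norm gives $k$ commodities whose loads add up on each edge.

A real matrix acts on $Y$-valued vectors coordinate by coordinate. The $p$-norm
of such a vector is the $p$-norm of the norms of its entries. A matrix $R$ is a
\emph{cost approximator} of quality $Q$ if
$\|Rb\|_p\le\opt_p(b)\le Q\|Rb\|_p$ for all demands $b$. It is \emph{sparse} if
each column has $\polylog n$ nonzeros, so that each vertex takes part in few
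measurements. A matrix that maps every demand $b$ to a flow routing it at cost
at most $Q\cdot\opt_p(b)$ is a $Q$-competitive \emph{oblivious routing}.

These objects are the preconditioners behind fast algorithms for undirected
maximum flow and shortest paths~\cite{She13,KLOS14,She17,RGHZL22}. At the two
ends of the range of $p$, they come from decompositions. For $p=\infty$, the
rows of $R$ are the clusters of a R\"acke hierarchy~\cite{Rac02,RST14,Pen16}.
For $p=1$, they are derived from low diameter clusterings at all distance
scales~\cite{RGHZL22}.

Becker, Emek, and Lenzen~\cite{BEL20} computed low diameter decompositions from
approximate distances by \emph{blurry ball growing}. Their clusters are
supported by trees of low load, and they proposed using this property beyond
distances, for capacitated problems and for diagonally dominant linear systems.
This suggests asking which decomposition belongs to a general exponent $p$.
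Englert and R\"acke~\cite{ER09} showed that $O(\log n)$-competitive oblivious
routings exist for all $p$, and Bhaskara and Vijayaraghavan~\cite{BV11} found
them in polynomial time. These routings mix polynomially many trees. They
provide neither a sparse approximator nor a fast algorithm.

\subsection{Our Contribution}

We give one construction for all $p$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a connected undirected graph $G$
with $\poly(n)$-bounded lengths and $p\in[1,\infty]$, runs in $m^{1+o(1)}$ time
and returns matrices $R$ and $A$ with the following properties
w.h.p.\footnote{That is, with probability $1-n^{-c}$ for any desired constant
$c$. Running times count arithmetic operations, including powers, and $\tO$
hides $\polylog n$ factors.}
\begin{enumerate}
\item $R$ is nonnegative and has $O(\log^4 n)$ nonzeros per column. The support
of each row induces a connected subgraph of $G$.
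\item $A$ is given implicitly and can be applied to a real vector in $\tO(m)$
time.
\item For every $Y$ and every demand $b\colon V\to Y$, the flow $ARb$ routes
$b$, and
\[
\|Rb\|_p\;\le\;\opt_p(b)\;\le\;\cost_p(ARb)\;\le\;\polylog n\cdot\|Rb\|_p .
\]
\end{enumerate}
The matrices depend on $p$. The hidden constants depend on neither $p$ nor $Y$.
\end{theorem}

Thus $R$ is a sparse cost approximator and $AR$ is a $\polylog n$-competitive
oblivious routing. One consequence is that each vertex gets a label of
$\polylog n$ bits, such that the cost of routing any $k$ source--sink pairs can
be estimated from the labels of their endpoints in $\tO(k)$ time.

We do not optimize the exponent of the logarithm, and our competitive ratio is
larger than the $O(\log n)$ of~\cite{ER09}. Also, the construction is
sequential. Once built, $R$ can be evaluated efficiently in parallel and
distributed models.

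\paragraph{Blurry Clusters.}
Blurry ball growing returns a random set. We work with a function
$\chi\colon V\to[0,1]$, which one may read as the probability of belonging to
such a set, and call it a \emph{blurry cluster}. Ordinary clusters do not
suffice.

\begin{observation}
Let $p<\infty$ and let $G$ be a path with unit lengths. If every row of a cost
approximator $R$ is a multiple of an indicator vector, and every column has at
most $s$ nonzeros, then $R$ has quality at least $((n-1)/(2s))^{1/p}$.
\end{observation}
\begin{proof}
Unit demands across single edges show that the entries of each nonconstant row
have absolute value at most $1$. The unit demand between the two ends therefore
has $\|Rb\|_p\le(2s)^{1/p}$. Its cost is $(n-1)^{1/p}$.
\end{proof}

\paragraph{Technique.}
Let $q$ be the dual exponent of $p$. In place of a small cutting probability, we
ask that the gradient of a cluster have small $q$-norm. In place of a small
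diameter, we ask that every function with a gradient of small $q$-norm be nearly
constant on the cluster, with respect to a given measure on the vertices. We
construct a \emph{layer} of such clusters for which the uncovered mass and the
mass of the new blurred boundaries together are at most half of the measure.
These two masses form the measure for the next layer.

The layers are not nested, and the difficulty is to avoid losing a factor with
each of them. We use two devices for this. First, the flow that blurs a boundary
also carries its mass back to the previous measure, using only a small fraction
of that measure. Second, the rows of $R$ are products of clusters from two
layers, so that a product rule reduces all estimates to single layers.

\subsection{Structure of this Paper}
Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:blur}
obtains a blurry cut from a minimum cost flow, and Section~\ref{sec:layer} uses
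it to build one layer. Section~\ref{sec:approx} combines the layers into $R$ and
$A$. Running times and models of computation are treated in
Section~\ref{sec:models}. Section~\ref{sec:related} discusses related work and
the origin of the ideas that we borrow.

\section{Preliminaries}\label{sec:prelim}

We assume that $G$ is simple. Let $1/p+1/q=1$. We may assume $1\le q\le\log n$.
Indeed, replacing a larger $q$ by $\log n$ changes $1/p$ by at most $1/\log n$.
This changes the $p$-norm of a vector with $\poly(n)$ entries by a constant
factor, which we absorb by rescaling $R$ and $A$.

Let $N$ be the smallest power of two larger than $n$, and put
\[
L=1+\log N,\qquad
J=\big\lceil\log(8m)+q\log(2N\max_e\ell_e)\big\rceil=O(\log^2 n).
\]
A \emph{grid function} is a function with values in $\{0,1/N,2/N,\dots,1\}$. For
$t>0$, let $\up{t}\in[t,2t)$ be $t$ rounded up to an integral power of two, and
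let $\up0=0$. The \emph{gradient} of $f\colon V\to\RR$ on the edge $e=(x,y)$ is
$\nabla_ef=(f(x)-f(y))/\ell_e$.

A \emph{measure} is a nonnegative weight function. For a measure $\mu$ we write
$\|y\|_\mu=(\sum_i\mu(i)|y_i|^q)^{1/q}$. Indices of weight zero are ignored, and
unspecified weights are $1$. The values of all measures passed to our routines
will be binary fractions with $O(q\log n)$ digits before and after the point.

\paragraph{Controlled Families.}
A matrix $M$ is \emph{$\kappa$-bounded} from $\mu$ to $\mu'$ if its entrywise
absolute value satisfies $\||M|y\|_{\mu'}\le\kappa\|y\|_\mu$ for all $y$. It is
\emph{fast} if our algorithm holds a circuit of $\tO(m)$ additions and scalar
multiplications that computes $y\mapsto My$. Reversing the circuit shows that
$M^\top$ is then fast as well.

\begin{definition}
A family $\Theta=(\Theta_i)_i$ of linear functionals of $f\in\RR^V$, with weights
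$\mu$, is \emph{$\kappa$-controlled} if there is a fast matrix $M$,
$\kappa$-bounded from unit weights to $\mu$, with $\Theta(f)=M\nabla f$ for all
$f$.
\end{definition}

This is a constructive form of the inequality
$\|\Theta(f)\|_\mu\le\kappa\|\nabla f\|_q$. The transpose of the last such matrix
will be our routing. All our families have $\tO(m)$ nonzero members. We use the
following rules throughout.

\begin{observation}\label{obs:rules}
Let $\Theta$ be $\kappa$-controlled.
\begin{enumerate}
\item Its union with a $\kappa'$-controlled family is
$(\kappa+\kappa')$-controlled. So is their sum, if they have the same indices
and weights. Applying a fast $\kappa'$-bounded matrix to $\Theta$ gives a
$\kappa\kappa'$-controlled family.
\item Decreasing weights preserves the constant $\kappa$. Multiplying them by
$c\ge1$ increases it by a factor of at most $c$. A member $t\Theta_i$ of weight
$w$ is interchangeable with $\Theta_i$ of weight $|t|^qw$.
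\item The constant $\kappa$ is preserved if members are replaced by copies that
share their weight. It is also preserved if disjoint groups of members are
replaced by their weighted averages, each with the total weight of its group.
\end{enumerate}
In particular, only the total weight given to each functional matters.
\end{observation}
\begin{proof}
The first rule follows from the triangle inequality and $|MM'|\le|M||M'|$. The
second rule and the statement on copies are immediate. Weighted averaging is
$1$-bounded by Jensen's inequality.
\end{proof}

\paragraph{Flows.}
Consider a network with $m'$ arcs, integral capacities at most $U$, and integral
costs of absolute value at most $U'$. A minimum cost flow can be found w.h.p.\ in
time $(m')^{1+o(1)}\log U\log U'$~\cite{CKLPPS22}. Optimal integral potentials
are then obtained from distances in the residual network, in near-linear
time~\cite{BNW22}.

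Using dynamic trees~\cite{ST83}, one can cancel all cycles of a flow and
decompose it into at most $m'$ weighted paths with $O(m'\log m')$ operations.
The endpoints and weights of the paths are listed explicitly. Replaying the tree
operations computes the sum of any given arc values along each path. Hence the
matrix of these sums is fast when $m'=\tO(m)$.

\paragraph{Expander Decompositions.}
We use the following consequence of a theorem of Saranurak and Wang.

\begin{theorem}[\cite{SW19}]\label{thm:sw}
Given $\phi\in(0,1)$ and an unweighted graph with at most $m'$ vertices and
edges, one can compute w.h.p., in time $O(m'\log^4m'/\phi)$, a partition of the
vertices that cuts $O(\phi m'\log^3m')$ edges and has the following property.
For each part $C$ and each $Z\subseteq C$ with $|Z|\le|C|/2$, at least $\phi|Z|$
edges join $Z$ to $C\setminus Z$.
\end{theorem}

\section{Blurry Cuts}\label{sec:blur}

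This section describes a routine \bcut{} that separates two measures $\alpha$ and
$\omega$ by a function of small gradient. It runs on a graph $G'=(V',E',\ell)$ of
size $O(m)$ whose simple paths have at most $N$ edges. For $\Lambda\ge1$ and
$v\colon V'\to[0,1]$, let
\[
\Psi_\Lambda(v)=\Lambda^q\|\nabla v\|_q^q+\sum_x\alpha(x)(1-v(x))
+\sum_x\omega(x)v(x).
\]

\begin{theorem}\label{thm:blur}
Using one minimum cost flow computation, $\bcut(G',\alpha,\omega,\Lambda)$
returns a grid function $u$ and an acyclic flow, of some value $X$, with the
following properties. The first two hold for every decomposition of the flow
into paths $P$ with weights $w_P$, where a path may be a single vertex.
\begin{enumerate}
\item\label{b:cap} The paths starting at $x$ weigh at most $\alpha(x)$. The paths
ending at $x$ weigh at most $\omega(x)$, with equality if $u(x)>0$.
\item\label{b:paths} For all $g\colon E'\to\RR_{\ge0}$, we have
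$\sum_Pw_P\big(\sum_{e\in P}\ell_eg_e\big)^q\le(16L\Lambda\|g\|_q)^q$.
\item\label{b:value} $\Psi_\Lambda(u)\le X$, and
$\Psi_\Lambda(u)\le\Psi_{8L\Lambda}(v)$ for every grid function $v$.
\item\label{b:trace} Let
\[
\nu(x)=\omega(x)\ind{u(x)>0}
+\sum_{e=\{x,y\}:\,u(y)<u(x)}(\Lambda|\nabla_eu|)^q .
\]
There is a fast matrix $S$, $2$-bounded from $\alpha$ to $\nu$, such that $f-Sf$
with weights $\nu$ is $32L\Lambda$-controlled on $G'$. If $\nu(x)>0$, then row
$x$ of $S$ is a probability distribution on the vertices of $\supp\alpha$ in the
component of $x$.
\end{enumerate}
\end{theorem}

\paragraph{Algorithm.}
Replace each edge $e$ by a pair of opposite arcs for every
$s\in\{1,2,4,\dots,N\}$. These have cost $s-1$ and capacity
\[
c_{e,s}=\up{(4\Lambda/\ell_e)^q(s/N)^{q-1}}.
\]
Each vertex $x$ gets a source arc of capacity $\alpha(x)$ and a sink arc of
capacity $\omega(x)$, both of cost zero. Compute a flow that maximizes $N$ times
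its value minus its cost, and cancel its cycles. Let $u$ be an optimal integral
potential, with value $N$ at the source and $0$ at the sink, truncated to $[0,N]$
and divided by $N$.

\paragraph{Analysis.}
Put $\Phi_e(t)=\sum_sc_{e,s}\max\{0,t-(s-1)/N\}$. After division by $N$, the dual
objective of the flow problem at $v\colon V'\to[0,1]$ is
\[
\Psi^*(v)=\sum_{e=\{x,y\}}\Phi_e(|v(x)-v(y)|)+\sum_x\alpha(x)(1-v(x))
+\sum_x\omega(x)v(x).
\]
Truncation does not increase the dual objective. So $u$ minimizes $\Psi^*$, and
$\Psi^*(u)\le X$ because costs are nonnegative. Complementary slackness gives
Property~\ref{b:cap}. It also gives two facts about an arc from $x$ to $y$ with
parameter $s$:
\begin{equation}\label{eq:cs}
\begin{aligned}
&\text{if it carries flow, then } u(x)-u(y)\ge(s-1)/N;\\
&\text{if } u(x)-u(y)>(s-1)/N,\text{ then it is saturated.}
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:phi}
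For $t\in\{0,1/N,\dots,1\}$, we have
$(\Lambda t/\ell_e)^q\le\Phi_e(t)\le(8L\Lambda t/\ell_e)^q$. Hence
Property~\ref{b:value} holds.
\end{lemma}
\begin{proof}
Assume $t>0$. Choose the power of two $s$ with $s\le(Nt+1)/2<2s$. Then
$t-(s-1)/N\ge s/N>t/4$, so the term of $s$ is at least
$(4\Lambda/\ell_e)^q(s/N)^q\ge(\Lambda t/\ell_e)^q$. Conversely, only terms with
$s\le Nt$ are nonzero. There are at most $L$ of them, and each is at most
$2(4\Lambda t/\ell_e)^q$. It follows that
$\Psi_\Lambda(u)\le\Psi^*(u)\le\Psi^*(v)\le\Psi_{8L\Lambda}(v)$.
\end{proof}

\begin{lemma}\label{lem:paths}
Property~\ref{b:paths} holds.
\end{lemma}
\begin{proof}
By~\eqref{eq:cs}, the arcs of a flow path satisfy $\sum(s-1)\le N$. There are at
most $N$ of them, so $\sum s/N\le2$. H\"older's inequality gives
\[
\Big(\sum_{e\in P}\ell_eg_e\Big)^q\le
2^{q-1}\sum_{(e,s)\in P}\frac{(\ell_eg_e)^q}{(s/N)^{q-1}} .
\]
Multiply by $w_P$ and sum. Each edge has $2L$ arcs, so the capacities bound the
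result by $2^{q-1}\cdot2L\cdot2(4\Lambda)^q\|g\|_q^q\le(16L\Lambda\|g\|_q)^q$.
\end{proof}

\begin{lemma}\label{lem:trace}
Property~\ref{b:trace} holds.
\end{lemma}
\begin{proof}
Give each flow-carrying arc from $x$ to $y$ the \emph{charge} $u(x)-u(y)\ge0$,
and give each sink arc charge $1$. The charges along a flow path sum to at most
$2$. Suppose $e=\{x,y\}$ has $t=u(x)-u(y)>0$. All arcs contributing to
$\Phi_e(t)$ are saturated, so $(\Lambda t/\ell_e)^q\le\Phi_e(t)$ is at most $t$
times the flow from $x$ to $y$ on $e$. With Property~\ref{b:cap}, this shows that
$\nu(x)$ is at most the sum of flow times charge over the arcs leaving $x$.

From a vertex $x$ that carries flow, walk backwards. At each step, choose an
incoming arc with probability proportional to its flow, and stop when the source
arc is chosen. Reversing the walk gives a random path $P_x$ that ends at $x$. Let
$(Sf)(x)$ be the expected value of $f$ at the start of $P_x$. Then
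$f-Sf=M\nabla f$, where $(Mg)(x)$ is the expected signed sum of $\ell_eg_e$ along
$P_x$. Both $S$ and $M$ are evaluated by one pass in topological order, so they
are fast.

Now decompose the flow by letting each path leave each vertex on a random arc,
chosen in proportion to the flow. Among the paths that use a given arc leaving
$x$, the part up to $x$ is distributed as $P_x$. So for any nonnegative function
$Z$ of a path, Jensen's inequality and the charges give
\[
\sum_x\nu(x)\big(\mathbb{E}Z(P_x)\big)^q\le
2\sum_Pw_P\max_{P'\text{ prefix of }P}Z(P')^q .
\]
Taking $Z$ to be $|f|$ at the start of the path shows, by Property~\ref{b:cap},
that $S$ is $2$-bounded. Taking $Z(P')=\sum_{e\in P'}\ell_e|g_e|$ shows, by
Property~\ref{b:paths}, that $M$ is $32L\Lambda$-bounded.
\end{proof}

Lemmas~\ref{lem:phi}--\ref{lem:trace} complete the proof of
Theorem~\ref{thm:blur}.

\section{Blurry Decomposition}\label{sec:layer}

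A \emph{layer} $\DD$ is a family of nonzero grid functions $\chi_C$ on $V$ with
pairwise disjoint supports. We associate with it
\[
\chi=\sum_C\chi_C,\qquad
\gamma_e=\Big\langle\Big(\sum_C|\nabla_e\chi_C|\Big)^q\Big\rangle,\qquad
\gamma(x)=\sum_{e\ni x}\gamma_e .
\]
We call $\gamma$ the \emph{boundary measure} of the layer. A vertex $x$ is
\emph{covered} if $\chi(x)=1$.

\begin{theorem}\label{thm:layer}
Given a nonzero measure $\beta$ on $V$, the routine $\decomp(\beta)$ returns a
layer and a linear functional $a_C=a_C(f)$ for each of its clusters. W.h.p., the
following hold for some $\kappa=\polylog n$ that is independent of $\beta$ and
$q$.
\begin{enumerate}
\item\label{l:progress} \emph{Progress.} The measure
$\beta'=\beta\cdot\ind{\chi<1}+\gamma$ satisfies $\beta'(V)\le\beta(V)/2$.
\item\label{l:osc} \emph{Oscillation.} These two families are
$\kappa$-controlled:
\begin{enumerate}
\item $f(x)-a_C$ for all $C$ and $x\in\supp\chi_C$, with weights $\beta(x)$;
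\item $\nabla_e\chi_C\cdot(f(x)-a_C)$ for all $C$, $e\in E$, and $x\in e$.
\end{enumerate}
\item\label{l:transfer} \emph{Transfer.} There is a fast matrix $T$,
$(1/J)$-bounded from $\beta$ to $\gamma$, such that $f-Tf$ with weights $\gamma$
is $\kappa$-controlled.
\end{enumerate}
\end{theorem}

We split $\beta$ into tokens of equal weight and maintain a graph $H$ on the
tokens, whose edges stand for flow paths in $G$. Tokens in one expander of $H$
may safely share a cluster. We try to separate the expanders from each other by
blurry cuts. A failed attempt yields many new edges of $H$, which cannot happen
often. A successful attempt yields disjoint cells, and one more blurry cut
shrinks and blurs all of them.

\paragraph{Algorithm.}
Let $B=\lceil c\log n\rceil$ for a sufficiently large constant $c$, and set
\[
\eps=\frac1{100B},\qquad m'=2Lm+2n,\qquad\Lambda_2=32J,\qquad
\Lambda_1=16L\Lambda_2 .
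\]
Let $\theta$ be the largest power of two not exceeding $\eps\beta(V)/m'$.

\begin{enumerate}
\item Place $\lfloor\beta(x)/\theta\rfloor$ tokens of weight $\theta$ at each
vertex $x$. Let $H$ be the empty graph on the set $\Omega$ of tokens. Note that
$|\Omega|\le2m'/\eps\le2^B$.
\item\label{s:loop} Compute an expander decomposition $\CC$ of $H$ that cuts at
most $\eps|\Omega|/8$ edges. Give its parts distinct labels
$\lambda(C)\in\{0,1\}^B$. Let $\alpha_C(x)$ be the weight of the tokens of $C$ at
$x$.
\item For $r=1,\dots,B$, run \bcut{} on $G$ with parameter $\Lambda_1$ and
\[
\alpha=\sum_{C:\,\lambda_r(C)=1}\alpha_C,\qquad
\omega=\sum_{C:\,\lambda_r(C)=0}\alpha_C .
\]
Let $u_r$ be the function and $X_r$ the flow value returned.
\item\label{s:match} If $X_r>2\eps\beta(V)$ for some $r$, decompose that flow
into at most $m'$ paths. For each path $P$, match $\lfloor w_P/\theta\rfloor$
tokens at its start whose $r$th bit is $1$ to tokens at its end whose $r$th bit
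is $0$, using each token at most once. Add this matching to $H$ and return to
Step~\ref{s:loop}.
\item Let $d_C(x)=\max_r|u_r(x)-\lambda_r(C)|$. The \emph{cell} of $C$ is
$V_C=\{x:d_C(x)<1/2\}$. The cells are disjoint. Let $G^\circ$ be the disjoint
union of the graphs induced on the cells. For each edge $\{x,y\}$ with $x\in V_C$
and $y\notin V_C$, attach to $x$ a copy of this edge that ends in a new
\emph{outer} copy of $y$.
\item\label{s:final} On $V_C$, put $\alpha^\circ=\alpha_C$ and
$\omega^\circ=\beta-\alpha_C$. On outer copies, put $\alpha^\circ=0$ and
$\omega^\circ=2\beta(V)$. Let $u$ be the function returned by
$\bcut(G^\circ,\alpha^\circ,\omega^\circ,\Lambda_2)$.
\item Return the nonzero functions among $\chi_C=\min\{1,2u\}$ on $V_C$, extended
by zero. Let $a_C$ be the average of $f$ over the locations of the tokens of $C$.
\end{enumerate}

The matching in Step~\ref{s:match} exists by
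Theorem~\ref{thm:blur}(\ref{b:cap}). The same property shows that $u=0$ on outer
copies, since their sink arcs cannot be saturated. Each edge of $G$ has at most
two copies in $G^\circ$. So the gradient of a function lifted to $G^\circ$ is a
$2$-bounded image of its gradient on $G$. If $\chi_C$ is not constant on $e$,
then $e$ has a copy $e^\circ$ at the cell $V_C$, and
\begin{equation}\label{eq:copy}
|\nabla_e\chi_C|\le2|\nabla_{e^\circ}u| .
\end{equation}
In the rest of the section, $\nu$ and $S$ refer to the call in
Step~\ref{s:final}.

\paragraph{Number of Iterations.}

\begin{lemma}\label{lem:rounds}
At most $\rho=\lceil8\ln|\Omega|/\eps\rceil=O(\log^2n)$ matchings are added to
$H$.
\end{lemma}
\begin{proof}
Start one particle at each token. For each matching in turn, a particle at a
matched token crosses the matching edge with probability $1/2$. Let
$\mu_\xi(\xi')$ be the probability that the particle from $\xi'$ is now at $\xi$.
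Each $\mu_\xi$ is a probability distribution, and a matching replaces the
distributions at the two ends of each of its edges by their average. The sum of
the entropies of the $\mu_\xi$ lies in $[0,|\Omega|\ln|\Omega|]$.

Consider an iteration that adds a matching. Each edge already in $H$ was crossed
by one particle in expectation. Hence the expected number of particles outside
the part of $\CC$ in which they started is at most $\eps|\Omega|/8$. Call
$\xi\in C$ \emph{bad} if $\mu_\xi(C)<3/4$. There are at most $\eps|\Omega|/2$ bad
tokens.

The new matching has at least
$X_r/\theta-m'\ge\eps\beta(V)/\theta\ge\eps|\Omega|$ edges, each joining two
different parts. At least $\eps|\Omega|/2$ of them have no bad endpoint. For such
an edge, the two distributions are at distance at least $1$ in the $1$-norm.
Averaging raises the sum of their entropies by the sum of their relative
entropies with respect to the average. By Pinsker's inequality, this is at least
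$1/4$. No edge lowers the entropy, so the total grows by at least
$\eps|\Omega|/8$.
\end{proof}

In particular, $H$ has maximum degree at most $\rho$. We implement
Step~\ref{s:loop} by applying Theorem~\ref{thm:sw} to $H$ with parallel edges
merged. A suitable $\phi=\Theta(\eps/(\rho^2\log^3n))$ gives the required bound
on the number of cut edges.

\paragraph{The Progress Bound.}

\begin{lemma}\label{lem:progress}
Property~\ref{l:progress} holds.
\end{lemma}
\begin{proof}
Let $\zeta=2\eps B\beta(V)=\beta(V)/50$. In the last iteration, all $X_r$ are at
most $2\eps\beta(V)$. Summing Theorem~\ref{thm:blur}(\ref{b:value}) over $r$
gives
\begin{equation}\label{eq:stop}
\Lambda_1^q\sum_r\|\nabla u_r\|_q^q+\sum_C\sum_x\alpha_C(x)d_C(x)\le\zeta .
\end{equation}
So the tokens outside their own cell weigh at most $2\zeta$. The mass that was
not turned into tokens is at most $n\theta\le\zeta$. Viewing $\alpha^\circ$ as a
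measure on $V$, we get $(\beta-\alpha^\circ)(V)\le3\zeta$.

Define a grid function $v$ on $G^\circ$ by $v=\max\{0,1-2d_C\}$ on $V_C$ and on
the outer copies attached to it. It vanishes on the outer copies. On a copy of
$e$, its gradient has absolute value at most $2\max_r|\nabla_eu_r|$. Hence
\[
(8L\Lambda_2)^q\|\nabla v\|_q^q\le2\Lambda_1^q\sum_r\|\nabla u_r\|_q^q\le2\zeta .
\]
Moreover, $\sum\alpha^\circ(1-v)\le2\zeta$ by~\eqref{eq:stop}, and
$\sum\omega^\circ v\le3\zeta$. Theorem~\ref{thm:blur}(\ref{b:value}) now gives
$\Psi_{\Lambda_2}(u)\le7\zeta$.

An uncovered vertex lies in no cell or has $u<1/2$. So the uncovered mass is at
most $3\zeta+2\sum\alpha^\circ(1-u)\le17\zeta$. For an edge $e$ with
$\gamma_e>0$, let $e^\circ$ be a copy with the largest $|\nabla_{e^\circ}u|$. At
most two clusters are nonconstant on $e$, so~\eqref{eq:copy} gives
\begin{equation}\label{eq:gamma}
\gamma_e\le2(4|\nabla_{e^\circ}u|)^q\le(4J)^{-q}(\Lambda_2|\nabla_{e^\circ}u|)^q .
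\end{equation}
Thus $\gamma(V)=2\sum_e\gamma_e\le7\zeta$, and
$\beta'(V)\le24\zeta\le\beta(V)/2$.
\end{proof}

\paragraph{The Oscillation Bound.}
We first treat the tokens and then extend the bound along the final flow.

\begin{lemma}\label{lem:tokens}
The family $f(x)-a_C$, for $C\in\CC$ and $x\in V_C$, with weights
$\alpha^\circ(x)$, is $\kappa_1$-controlled for some $\kappa_1=\polylog n$.
\end{lemma}
\begin{proof}
Regard $f$ as a function on the tokens, each of weight $\theta$. Let $\Pi$ be the
matrix that averages over each part of $\CC$. By Observation~\ref{obs:rules}, it
suffices to control $f-\Pi f$.

Let $W$ be the random walk on $\Omega$ that crosses each incident edge of $H$
within its part with probability $1/(2\rho)$, and otherwise stays. It is
symmetric and lazy, and on each part it has conductance at least $\phi/(2\rho)$.
By Cheeger's inequality~\cite{SJ89}, the entries of $W^\tau-\Pi$ have absolute
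value at most $\exp(-\tau\phi^2/(8\rho^2))$. Write
\[
f-\Pi f=\sum_{t=0}^{\tau-1}W^t(I-W)f+(W^\tau-\Pi)f .
\]

Fix one matching. Assign to each token matched within its part the difference
between its value and that of its partner, and assign zero to the other tokens.
Each difference is the signed sum of $\ell_e\nabla_ef$ along a flow path $P$. The
tokens that use $P$ weigh at most $2w_P$. By
Theorem~\ref{thm:blur}(\ref{b:paths}), this family is $32L\Lambda_1$-controlled.
Now $(I-W)f$ is the sum of at most $\rho$ such families, divided by $2\rho$.
Since $W$ is doubly stochastic, it is $1$-bounded. So the first term is
$16L\Lambda_1\tau$-controlled.

For the second term, fix a spanning tree of $G$ with root $x_0$. Summing along
the tree gives $f-f(x_0)=M_0\nabla f$ for a fast matrix $M_0$ with
$\poly(n)$-bounded entries. As $W^\tau-\Pi$ annihilates constants, the second
term is $(W^\tau-\Pi)M_0\nabla f$. Both $|\Omega|$ and $\theta^{1/q}$ are at most
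$\poly(n)$. Therefore this matrix is $1$-bounded for some
$\tau=O(\rho^2\phi^{-2}\log n)$. It is also fast.
\end{proof}

\begin{lemma}\label{lem:osc}
Property~\ref{l:osc} holds.
\end{lemma}
\begin{proof}
Let $\bar f=f-a_C$ on each cell $V_C$. The measure $\nu$ vanishes on outer
copies. For $x\in V_C$ with $\nu(x)>0$, row $x$ of $S$ is a distribution on
$V_C$. Hence $\bar f=(f-Sf)+S\bar f$ on $\supp\nu$. By
Theorem~\ref{thm:blur}(\ref{b:trace}) and Lemma~\ref{lem:tokens}, the family
$\bar f$ with weights $\nu$ is $\kappa_2$-controlled, where
$\kappa_2=64L\Lambda_2+2\kappa_1$.

On $\supp\chi_C$ we have $u>0$, so
$\beta=\alpha^\circ+\omega^\circ\le\alpha^\circ+\nu$. Thus family (a) is
$(\kappa_1+\kappa_2)$-controlled.

For (b), suppose $\nabla_e\chi_C\ne0$. Let $v\in V_C$ be the endpoint at which
$u$ is larger on the corresponding copy of $e$. Then
\[
\nabla_e\chi_C\cdot(f(x)-a_C)=\nabla_e\chi_C\cdot\bar f(v)
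+\nabla_e\chi_C\cdot(f(x)-f(v)).
\]
By~\eqref{eq:copy} and $\Lambda_2\ge4$, the first terms give $\bar f(v)$ a total
weight of at most $\nu(v)$. Each second term is $\nabla_ef$ times a number in
$[-1,1]$, and at most two of them are nonzero per edge. So family (b) is
$(\kappa_2+2)$-controlled.
\end{proof}

\paragraph{The Transfer Bound.}

\begin{lemma}\label{lem:transfer}
Property~\ref{l:transfer} holds.
\end{lemma}
\begin{proof}
For $\gamma_e>0$, let $v_e$ be the endpoint at which $u$ is larger on the copy
$e^\circ$ from~\eqref{eq:gamma}. That inequality gives
$\sum_{e:\,v_e=v}\gamma_e\le(4J)^{-q}\nu(v)$ for every $v$. Define
\[
(Tf)(x)=\sum_{e\ni x}\frac{\gamma_e}{\gamma(x)}(Sf)(v_e).
\]
The matrix $T$ is nonnegative and fast. By Jensen's inequality,
\[
\|Tf\|_\gamma\le\frac{2^{1/q}}{4J}\|Sf\|_\nu\le\frac1J\|f\|_{\alpha^\circ}
\le\frac1J\|f\|_\beta .
\]
Next, $(f-Tf)(x)$ is the weighted average over $e\ni x$ of
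$(f(x)-f(v_e))+(f-Sf)(v_e)$, where the pair $(x,e)$ has weight $\gamma_e$. The
first summands are $4$-controlled, because $\gamma_e\le2(2/\ell_e)^q$. The second
summands give $(f-Sf)(v)$ a total weight of at most $\nu(v)$, so they are
$64L\Lambda_2$-controlled.
\end{proof}

Lemmas~\ref{lem:progress}, \ref{lem:osc}, and~\ref{lem:transfer} prove
Theorem~\ref{thm:layer}. We assume $\kappa\ge2$ from now on.

\section{Cost Approximators and Oblivious Routings}\label{sec:approx}

We now stack layers and expand an arbitrary function in products of their
clusters. The products become the rows of $R$, and the coefficients of the
expansion give $A$.

\subsection{The Sequence of Layers}

Layer $\DD_0$ consists of the indicator functions of single vertices. For the
cluster of $x$, put $a_C=f(x)$. Family (b) of
Theorem~\ref{thm:layer}(\ref{l:osc}) is $2$-controlled for this layer, as each
edge contributes two members $\pm\nabla_ef$ and two zeros.

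Write $\chi_i$ and $\gamma_i$ for the sum and the boundary measure of $\DD_i$.
Let $\beta_1=\gamma_0$. As long as $\beta_i\ne0$, let
\[
\DD_i=\decomp(\beta_i),\qquad
\beta_{i+1}=\beta_i\cdot\ind{\chi_i<1}+\gamma_i .
\]
Let $\DD_K$ be the last layer.

\begin{observation}\label{obs:depth}
We have $K\le J$, and $\DD_K$ consists of the constant function $1$.
\end{observation}
\begin{proof}
We have $\beta_1(V)\le4m2^q$, and the mass at least halves with each layer. Each
nonzero value of $\beta_i$ is a sum of powers of two that are at least
$(N\max_e\ell_e)^{-q}$. This gives $K\le J$. It also justifies our assumption on
the number of digits.

Since $\beta_{K+1}=0$, we have $\gamma_K=0$. As $G$ is connected, the clusters of
$\DD_K$ are constant. They cover the nonempty support of $\beta_K$, which proves
the second claim.
\end{proof}

For $0\le i<j\le K$, $C\in\DD_i$, and $D\in\DD_j$, define
\[
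\pi_{ij}=\prod_{i<k<j}(1-\chi_k),\qquad z_{CD}=\chi_C\,\pi_{ij}\,\chi_D .
\]
The mass at a vertex is removed only when the vertex is covered. Hence
\begin{equation}\label{eq:survive}
\pi_{ij}(x)>0\quad\Longrightarrow\quad\gamma_i(x)\le\beta_j(x).
\end{equation}

\begin{lemma}\label{lem:expand}
Every $f\colon V\to\RR$ differs from $\sum_{C,D}(a_C-a_D)z_{CD}$ by a constant.
\end{lemma}
\begin{proof}
Let $f_K$ be the constant $a_D$ of the only cluster $D\in\DD_K$. For $i<K$, let
\[
f_i=\sum_{C\in\DD_i}a_C\chi_C+(1-\chi_i)f_{i+1}.
\]
Then $f_0=f$. Unrolling the recursion gives
$f_{i+1}=\sum_{j>i}\sum_{D\in\DD_j}a_D\pi_{ij}\chi_D$. The functions
$\pi_{ij}\chi_D$ in this sum add up to $1$, because $\chi_K=1$. Therefore
\[
f_i-f_{i+1}=\sum_{C\in\DD_i}\chi_C(a_C-f_{i+1})
=\sum_{C\in\DD_i}\sum_{j>i}\sum_{D\in\DD_j}(a_C-a_D)z_{CD}.
\]
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Controlling the Coefficients}

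The boundary of a later layer may run through a cluster of an earlier one, at
vertices that had no mass when that cluster was formed. The transfer bound deals
with this. Let
\[
h_i=\sum_{C\in\DD_i}\chi_C\cdot(f-a_C).
\]

\begin{lemma}\label{lem:later}
For $0\le i<k\le K$, the family $h_i$ with weights $\gamma_k$ is
$O(\kappa^2)$-controlled.
\end{lemma}
\begin{proof}
As $h_0=0$, assume $i\ge1$. For $e=(x,y)$,
\[
\nabla_eh_i=\sum_{C\in\DD_i}\nabla_e\chi_C\cdot(f(x)-a_C)+\chi_i(y)\nabla_ef .
\]
The sum has at most two nonzero terms. By family (b) of the oscillation bound,
$\nabla h_i$ is $3\kappa$-controlled.

By family (a), $h_i$ with weights $\beta_i$ is $\sigma_i$-controlled for
$\sigma_i=\kappa$. Suppose that $h_i$ with weights $\beta_k$ is
$\sigma_k$-controlled for some $k\ge i$. Apply the transfer bound of layer $k$ to
the function $h_i$. On $\supp\gamma_k$, it gives
\[
h_i=T_kh_i+M_k\nabla h_i,
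\]
where $T_k$ is $(1/J)$-bounded from $\beta_k$ to $\gamma_k$ and $M_k$ is
$\kappa$-bounded. So $h_i$ with weights $\gamma_k$ is
$(\sigma_k/J+3\kappa^2)$-controlled. Since $\beta_{k+1}\le\beta_k+\gamma_k$, we
may take
\[
\sigma_{k+1}=(1+1/J)\sigma_k+3\kappa^2 .
\]
There are at most $J$ steps, so $\sigma_k=O(J\kappa^2)$ and
$\sigma_k/J+3\kappa^2=O(\kappa^2)$. Each step reuses the outputs of the previous
circuit and adds $\tO(m)$ gates. Hence the matrices remain fast.
\end{proof}

\begin{lemma}\label{lem:coeff}
The family $a_C-a_D$, with weights $\|\nabla z_{CD}\|_q^q$, is
$O(J^3\kappa^2)$-controlled.
\end{lemma}
\begin{proof}
There are $O(J^2)$ pairs $i<j$, so fix one. By Observation~\ref{obs:rules}, it
suffices to show that the family $\nabla_ez_{CD}\cdot(a_C-a_D)$ is
$O(J\kappa^2)$-controlled. Here $e=(x,y)$ ranges over the edges, and
$(C,D)\in\DD_i\times\DD_j$ ranges over the pairs for which $z_{CD}$ is nonzero at
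$x$ or at $y$. Supports within a layer are disjoint, so there are at most two
such pairs per edge.

Write $z_{CD}=\prod_{k=i}^j\varphi_k$, where $\varphi_i=\chi_C$,
$\varphi_j=\chi_D$, and $\varphi_k=1-\chi_k$ otherwise. The product rule reads
\[
\nabla_ez_{CD}=\sum_{k=i}^jt_k,\qquad
t_k=\prod_{k'<k}\varphi_{k'}(y)\cdot\nabla_e\varphi_k\cdot
\prod_{k'>k}\varphi_{k'}(x).
\]
All the $\varphi_k$ take values in $[0,1]$, and $|\nabla_e\varphi_k|^q$ is at
most the contribution of $e$ to $\gamma_k(x)$ and to $\gamma_k(y)$. Fix $k$ and
split
\[
t_k(a_C-a_D)=t_k(f(x)-a_D)-t_k(f(x)-f(y))-t_k(f(y)-a_C).
\]
We control the three resulting families separately.

\emph{First family.} If $k=j$, then $|t_k|\le|\nabla_e\chi_D|$, and family (b) of
layer $j$ applies. If $k<j$ and $t_k\ne0$, then $x\in\supp\chi_D$ and
$\pi_{kj}(x)>0$. By~\eqref{eq:survive}, the functional $f(x)-a_D$ receives a
total weight of at most $2\gamma_k(x)\le2\beta_j(x)$. So family (a) of layer $j$
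applies. In both cases the constant is at most $2\kappa$.

\emph{Second family.} Each member is $\nabla_ef$ times the number
$\ell_et_k\in[-1,1]$. So this family is $2$-controlled.

\emph{Third family.} If $k=i$, then $|t_k|\le|\nabla_e\chi_C|$, and family (b) of
layer $i$ applies. If $k>i$, then $t_k$ contains the factor $\chi_C(y)$. A
nonzero member therefore equals $t'h_i(y)$ for some $t'$ with
$|t'|\le|\nabla_e\varphi_k|$. The functional $h_i(y)$ receives a total weight of
at most $2\gamma_k(y)$. By Lemma~\ref{lem:later}, this family is
$O(\kappa^2)$-controlled.

Summing over the at most $J+1$ values of $k$ completes the proof.
\end{proof}

\subsection{The Matrices $R$ and $A$}

Split each $z_{CD}$ into its restrictions to the connected components of its
support. Each nonconstant piece $z$ gives a row $z/s_z$ of $R$, where
\[
s_z=2J^2\up{\|\nabla z\|_q}.
\]

\begin{observation}\label{obs:sparse}
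The rows of $R$ fall into at most $J^2=O(\log^4n)$ classes, one for each pair
$i<j$. Within a class, the supports are connected and pairwise disjoint.
\end{observation}

In the language of~\cite{BEL20}, the rows thus have supporting trees of load at
most $J^2$.

\begin{lemma}\label{lem:lower}
For every demand $b$, we have $\|Rb\|_p\le\opt_p(b)$.
\end{lemma}
\begin{proof}
Let $F$ route $b$. Then $\sum_xz(x)b(x)=\sum_e\nabla_ez\cdot\ell_eF_e$. By
H\"older's inequality, the norm of this vector is at most $\|\nabla z\|_q$ times
the cost of $F$ restricted to the edges that meet $\supp z$. Each edge meets at
most $2J^2$ supports. Hence $\|Rb\|_p\le(2J^2)^{1/p-1}\cost_p(F)$.
\end{proof}

\begin{lemma}\label{lem:upper}
There is a fast matrix $A$ such that, for every demand $b$, the flow $ARb$ routes
$b$ and $\cost_p(ARb)=O(J^5\kappa^2)\|Rb\|_p$.
\end{lemma}
\begin{proof}
No edge meets two pieces of the same $z_{CD}$. So the values $\|\nabla z\|_q^q$
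of its pieces add up to $\|\nabla z_{CD}\|_q^q$. By Lemma~\ref{lem:coeff}, there
is a fast matrix $M$, $O(J^5\kappa^2)$-bounded with unit weights, such that
\[
(M\nabla f)_z=s_z(a_C-a_D)
\]
for every nonconstant piece $z$ of $z_{CD}$. Define $(Ay)_e=(M^\top y)_e/\ell_e$.

Constants are orthogonal to $b$. So Lemma~\ref{lem:expand} gives, for every
$f\colon V\to\RR$,
\[
\sum_xf(x)b(x)=\sum_z(M\nabla f)_z(Rb)_z=\sum_{e=(x,y)}(f(x)-f(y))(ARb)_e .
\]
Taking for $f$ the indicator functions of single vertices shows that $ARb$ routes
$b$.

Finally, $\ell_e\|(ARb)_e\|_Y\le\sum_z|M_{z,e}|\,\|(Rb)_z\|_Y$. The operator norm
of $|M|^\top$ for the $p$-norm equals that of $|M|$ for the $q$-norm. This gives
the bound on the cost.
\end{proof}

Observation~\ref{obs:sparse} and Lemmas~\ref{lem:lower} and~\ref{lem:upper}
establish the three properties in Theorem~\ref{thm:main}. Only the running time
remains.

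\section{Implementation in Different Models}\label{sec:models}

\subsection{Sequential Model}

\begin{corollary}\label{cor:time}
The matrices $R$ and $A$ are computed w.h.p.\ by $\polylog n$ minimum cost flow
computations and $\tO(m)$ additional time. Each network has $O(m\log n)$ arcs,
costs of $O(\log n)$ bits, and capacities of $O(\log^2n)$ bits.
\end{corollary}
\begin{proof}
There are at most $J$ calls to \decomp{}. Each makes at most $(\rho+1)B+1$ calls
to \bcut{} and computes at most $\rho+1$ expander decompositions, on graphs of
size $\tO(m)$ with $1/\phi=\polylog n$. The problem solved by \bcut{} is a
minimum cost circulation with a return arc of cost $-N$. Its capacities become
integers of $O(q\log n)$ bits after scaling.

A vertex finds its cell by rounding $(u_r(x))_r$ and looking up the label. Each
class of rows is computed in $\tO(m)$ time. The circuit for $A$ is assembled from
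$\polylog n$ circuits of size $\tO(m)$, as described in the proofs above.
\end{proof}

With the algorithm of~\cite{CKLPPS22}, the total time is $m^{1+o(1)}$. This
completes the proof of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:labels}
For $G$ and $p$ as in Theorem~\ref{thm:main}, one can compute in $m^{1+o(1)}$
time vertex labels of $\polylog n$ bits with the following property w.h.p.
Consider any $k$ commodities, each with one source, one sink, and a
$\poly(n)$-bounded integral amount, where $k\le\poly(n)$. The labels of their
endpoints determine a $\polylog n$-approximation of $\opt_p$ in $\tO(k)$ time.
The estimate is updated in $\polylog n$ time when a commodity is inserted or
deleted, also against an adaptive adversary.
\end{corollary}
\begin{proof}
The label of a vertex is its column of $R$. Each entry is a product of at most
$J+1$ grid values divided by a power of two, so it has $\polylog n$ bits. A
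commodity of amount $d$ from $s$ to $t$ adds $d|R_{z,s}-R_{z,t}|$ to the norm of
entry $z$ of $Rb$. This is nonzero for $O(\log^4n)$ rows. We store the nonzero
norms in a search tree and count how many lie in each range $[2^r,2^{r+1})$.
These $\polylog n$ counters determine $\|Rb\|_p$ within a factor of $2$. The
guarantee of Theorem~\ref{thm:main} holds for all demands at once, so adaptivity
is harmless.
\end{proof}

\subsection{\textsf{CONGEST} and \textsf{PRAM} Models}

Let $\hop(G)$ be the unweighted diameter of $G$. The next statement concerns the
use of $R$ after it has been constructed.

\begin{corollary}
Suppose that each vertex knows its label, including the class of each of its
rows. Let $b$ be a single-commodity demand with $\poly(n)$-bounded integral
entries. Then $Rb$ and a $\polylog n$-approximation of $\opt_p(b)$ can be
computed w.h.p.\ in $\tO(\sqrt n+\hop(G))$ \textsf{CONGEST} rounds, and in
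$\tO(\hop(G))$ rounds if $G$ excludes a fixed minor. On a \textsf{PRAM}, $\tO(n)$
work and $\polylog n$ depth suffice.
\end{corollary}
\begin{proof}
By Observation~\ref{obs:sparse}, each class of rows asks for sums over disjoint
connected parts. Such part-wise aggregations take the stated numbers of
rounds~\cite{GH16,GH21}. The counters from the previous proof are then collected
over a BFS tree. The \textsf{PRAM} bound holds because $R$ has $\tO(n)$ nonzeros.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Low Diameter Decompositions.}
The scheme of forming cells, shrinking them, blurring their boundaries, and
repeating on what is left comes from~\cite{BEL20}. Blurry ball growing was later
derandomized~\cite{REGH22}, and the method was used to obtain tree embeddings of
optimal stretch~\cite{KPR25}. For $p=1$, Rozho\v{n} et al.~\cite{RGHZL22} build an
oblivious routing from sparse neighborhood covers. They weight cluster membership
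by the distance to the boundary and multiply the weights of consecutive scales.
The products $z_{CD}$ extend this idea.

\paragraph{Congestion Approximators.}
For $p=\infty$, R\"acke's hierarchy~\cite{Rac02} was made fast by R\"acke, Shah,
and T\"aubig~\cite{RST14} and by Peng~\cite{Pen16}; see~\cite{Vau26} for recent
improvements. The closest construction to ours is that of Li, Rao, and
Wang~\cite{LRW25}. They also build partitions from the bottom up without nesting
them, and they route each new boundary into a fraction of the previous one. Our
transfer bound is a counterpart of that condition for blurred boundaries and
general $p$.

\paragraph{Oblivious Routing for General $p$.}
We have already mentioned the results of~\cite{ER09,BV11}. For $p=2$, electrical
routing is polylogarithmically competitive for multicommodity demands, by the
localization theorem of Schild, Rao, and Srivastava~\cite{SRS18}. On expanders,
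electrical routing is competitive for every $p$~\cite{FKPS24}.

\paragraph{Borrowed Techniques.}
The loop in \decomp{} is a cut-matching game~\cite{KRV09}. Its entropy analysis
is due to Khandekar, Khot, Orecchia, and Vishnoi~\cite{KKOV07}. Forming cells
from the bits of labels and then cutting once more inside each cell is the
isolating cuts technique~\cite{LP20,AKT21}. The relation between small gradients
and families of paths in Section~\ref{sec:blur} is a discretized form of the
classical duality between capacity and modulus~\cite{Duf62,ABPPW15}. Inequalities
like the transfer bound are known in analysis as cutoff Sobolev
inequalities~\cite{BB04}.

\paragraph{Flow Algorithms.}
The factor $m^{o(1)}$ in our running time comes only from~\cite{CKLPPS22}. A
recent preprint~\cite{NL26} announces minimum cost flow in near-linear time. Any
such bound for the networks of Corollary~\ref{cor:time} makes our construction
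near-linear as well.

\begin{thebibliography}{99}
\small

\bibitem{AKT21} A.~Abboud, R.~Krauthgamer, and O.~Trabelsi. Subcubic algorithms
for Gomory--Hu tree in unweighted graphs. STOC 2021.

\bibitem{ABPPW15} N.~Albin, M.~Brunner, R.~Perez, P.~Poggi-Corradini, and
N.~Wiens. Modulus on graphs as a generalization of standard graph theoretic
quantities. \emph{Conform. Geom. Dyn.} 19, 2015.

\bibitem{BB04} M.~T. Barlow and R.~F. Bass. Stability of parabolic Harnack
inequalities. \emph{Trans. Amer. Math. Soc.} 356, 2004.

\bibitem{BEL20} R.~Becker, Y.~Emek, and C.~Lenzen. Low diameter graph
decompositions by approximate distance computation. ITCS 2020.
arXiv:1909.09002.

\bibitem{BNW22} A.~Bernstein, D.~Nanongkai, and C.~Wulff-Nilsen. Negative-weight
single-source shortest paths in near-linear time. FOCS 2022.

\bibitem{BV11} A.~Bhaskara and A.~Vijayaraghavan. Approximating matrix
$p$-norms. SODA 2011.

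\bibitem{CKLPPS22} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and
S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

\bibitem{Duf62} R.~J. Duffin. The extremal length of a network. \emph{J. Math.
Anal. Appl.} 5, 1962.

\bibitem{ER09} M.~Englert and H.~R\"acke. Oblivious routing for the $L_p$-norm.
FOCS 2009.

\bibitem{FKPS24} C.~Florescu, R.~Kyng, M.~Probst Gutenberg, and S.~Sachdeva.
Optimal electrical oblivious routing on expanders. ICALP 2024.

\bibitem{GH16} M.~Ghaffari and B.~Haeupler. Distributed algorithms for planar
networks II: Low-congestion shortcuts, MST, and min-cut. SODA 2016.

\bibitem{GH21} M.~Ghaffari and B.~Haeupler. Low-congestion shortcuts for graphs
excluding dense minors. PODC 2021.

\bibitem{KLOS14} J.~A. Kelner, Y.~T. Lee, L.~Orecchia, and A.~Sidford. An
almost-linear-time algorithm for approximate max flow in undirected graphs, and
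its multicommodity generalizations. SODA 2014.

\bibitem{KKOV07} R.~Khandekar, S.~Khot, L.~Orecchia, and N.~K. Vishnoi. On a
cut-matching game for the sparsest cut problem. Technical report, UC Berkeley,
2007.

\bibitem{KRV09} R.~Khandekar, S.~Rao, and U.~Vazirani. Graph partitioning using
single commodity flows. \emph{J. ACM} 56(4), 2009.

\bibitem{KPR25} R.~Kyng, M.~Probst Gutenberg, and T.~Rieder. Random-shift
revisited: Tight approximations for tree embeddings and $\ell_1$-oblivious
routings. arXiv:2510.09124, 2025.

\bibitem{LP20} J.~Li and D.~Panigrahi. Deterministic min-cut in poly-logarithmic
max-flows. FOCS 2020.

\bibitem{LRW25} J.~Li, S.~Rao, and D.~Wang. Congestion-approximators from the
bottom up. SODA 2025.

\bibitem{NL26} Maximum flow and minimum-cost flow in near-linear time. Preprint,
arXiv:2612.21496, 2026.

\bibitem{Pen16} R.~Peng. Approximate undirected maximum flows in
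$O(m\polylog(n))$ time. SODA 2016.

\bibitem{Rac02} H.~R\"acke. Minimizing congestion in general networks. FOCS 2002.

\bibitem{RST14} H.~R\"acke, C.~Shah, and H.~T\"aubig. Computing cut-based
hierarchical decompositions in almost linear time. SODA 2014.

\bibitem{REGH22} V.~Rozho\v{n}, M.~Elkin, C.~Grunau, and B.~Haeupler.
Deterministic low-diameter decompositions for weighted graphs and distributed and
parallel applications. FOCS 2022.

\bibitem{RGHZL22} V.~Rozho\v{n}, C.~Grunau, B.~Haeupler, G.~Zuzic, and J.~Li.
Undirected $(1+\eps)$-shortest paths via minor-aggregates: Near-optimal
deterministic parallel and distributed algorithms. STOC 2022.

\bibitem{SW19} T.~Saranurak and D.~Wang. Expander decomposition and pruning:
Faster, stronger, and simpler. SODA 2019.

\bibitem{SRS18} A.~Schild, S.~Rao, and N.~Srivastava. Localization of electrical
flows. SODA 2018.

\bibitem{She13} J.~Sherman. Nearly maximum flows in nearly linear time. FOCS
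2013.

\bibitem{She17} J.~Sherman. Generalized preconditioning and undirected
minimum-cost flow. SODA 2017.

\bibitem{SJ89} A.~Sinclair and M.~Jerrum. Approximate counting, uniform
generation and rapidly mixing Markov chains. \emph{Inform. and Comput.} 82, 1989.

\bibitem{ST83} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic
trees. \emph{J. Comput. System Sci.} 26, 1983.

\bibitem{Vau26} T.~Vaughn. Cut-matching with attenuation: Faster expander
decompositions and approximate max flow. arXiv:2611.36753, 2026.

\end{thebibliography}

\end{document}
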